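\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lse}{lse}
\DeclareMathOperator{\gibbs}{Gibbs}
\DeclareMathOperator{\Vol}{Vol}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\bias}{\mathrm{Bias}}
\newcommand{\gain}{\mathrm{Gain}}
\newcommand{\miss}{\mathrm{Miss}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}_d}

\title{Nearly Instance-Optimal Online Learning of Quantum States with the Logarithmic Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For online learning of quantum states with the logarithmic loss (LL-OLQS), the VB-FTRL algorithm of Tseng, Chen, Xiao, and Li has regret $O(d^2\log(d+T))$ in dimension $d$ over $T$ rounds. The exponent of $d$ is now known to be optimal in the worst case. We give a deterministic polynomial-time algorithm that keeps this guarantee and also has regret $O(\Gamma\log^{7/2}(dT))$ on every sequence. Here $\Gamma\le d^2$ is the \emph{soft rank} of the gradients at the comparator, the least cost of splitting them into a low-dimensional part and a part of small matrix variance. No bound on the gradients is assumed. We also prove a matching lower bound. For \emph{every} list of measurements with a constant noise floor, the algorithm is within a factor $O(\log^{7/2}(dT))$ of the best predictor that knows the whole list in advance. For arbitrary measurements, the same holds with an additive term that counts unlikely outcomes. No online predictor can avoid this term.
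\end{abstract}

\section{Introduction}\label{sec_intro}

The state of a $d$-level quantum system is a Hermitian matrix $\rho\ge0$ with $\tr\rho=1$. Let $\D$ be the set of these \emph{density matrices}. LL-OLQS is a game between Physicist and Reality, whose rounds $t=1,\dots,T$ run as follows.
\begin{itemize}
\item Physicist commits to a state $\rho_t\in\D$.
\item Reality replies with a nonzero Hermitian matrix $A_t\ge0$.
\item Physicist pays $f_t(\rho_t)$, where $f_t(\rho):=-\log\tr(A_t\rho)$.
\end{itemize}
The regret against a state $\rho$ of finite loss is
\[
\regret_T(\rho):=\sum_{t=1}^T f_t(\rho_t)-\sum_{t=1}^T f_t(\rho),
\]
and $\regret_T$ is its maximum over $\rho$. In tomography, $A_t$ is the effect of the outcome observed in the $t$-th measurement. The game is a version of the model of Aaronson et al.~\cite{Aaronson} in which the losses are not Lipschitz.

For diagonal matrices the game is online portfolio selection. There, the VB-FTRL algorithm of J\'ez\'equel, Ostrovskii, and Gaillard~\cite{Jezequel} attains regret $O(d\log(d+T))$ efficiently. Jouanne, Santoni, and Scullin~\cite{Jouanne} recently obtained this rate at a cost per round independent of $T$. In the quantum game, first-order methods have regret $\tilde O(\sqrt{dT})$~\cite{Lin,Tsai}, and Schr\"odinger's BISONS has regret $O(d^3\log^2T)$~\cite{Zimmert}. Tseng, Chen, Xiao, and Li~\cite{Tseng} extended VB-FTRL to density matrices. Their main theorem states that it has $\regret_T=O(d^2\log(d+T))$ on every sequence while solving one convex program per round. Li and Tseng~\cite{LiTseng} then ruled out regret $O(d^\gamma\log T)$ for every $\gamma<2$, and Senge~\cite{Senge} reports a lower bound of order $d^2\log T$ for long horizons.

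These lower bounds concern the hardest measurements. A given experiment may be much easier, and the difference matters because $d$ is exponential in the number of qubits. Can one efficient algorithm keep the bound of~\cite{Tseng} and be nearly optimal for whichever measurements are performed? Our answer uses the following quantity.

\begin{definition}[Soft rank]
An \emph{$(r,\nu)$-decomposition} of Hermitian matrices $G_1,\dots,G_T$ is a representation $G_t=B_t+E_t$ in which all $B_t$ lie in one real subspace of Hermitian matrices of dimension at most $r$, and $\|\sum_tE_t^2\|\le\nu^2$. The \emph{soft rank} $\Gamma(G_1,\dots,G_T)$ is the infimum of $r+\nu$ over all decompositions.
\end{definition}

Let $\Gamma_T(\rho)$ be the soft rank of the matrices $-\nabla f_t(\rho)=A_t/\tr(A_t\rho)$. Each of them has norm at least one, so $1\le\Gamma_T(\rho)\le d^2$.

\begin{theorem}\label{thm_main}
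There is a deterministic algorithm for LL-OLQS such that, for every sequence $A_1,\dots,A_T$ and every state $\rho$ of finite loss,
\[
\regret_T(\rho)=O\Bigl(\min\bigl\{d^2\log(d+T),\ \Gamma_T(\rho)\log^{7/2}(dT)\bigr\}\Bigr).
\]
A round takes one iteration of VB-FTRL and $\operatorname{poly}(d,T)$ further operations.
\end{theorem}

VB-FTRL is used only to retain the first term of the minimum. Here are three examples of the second term. The algorithm is told nothing about their structure.
\begin{itemize}
\item \emph{Threshold tests.} Let $0\le F(x)\le I$ be nondecreasing in $x\in\R$; the matrices $F(x)$ need not commute. Let $A_t$ or $I-A_t$ equal $I/4+F(x_t)/2$. Sort the $x_t$ into at most $r$ runs of length at most $\lceil T/r\rceil$, and replace $F(x_t)$ by the first value in its run. The errors satisfy $0\le E_t\le I$, so $\sum_tE_t^2\le\sum_tE_t\le\lceil T/r\rceil I$. Hence $\Gamma_T(\rho)=O(T^{1/3})$. This is the rate of classical online isotonic regression~\cite{Kotlowski}.
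\item \emph{Damped observables.} Let $A_t=I/2\pm j_t^{-a}P_{j_t}/4$, where $a>0$ and $P_1,P_2,\dots$ is any ordering of the Pauli matrices. Keeping $I,P_1,\dots,P_r$ gives $\Gamma_T(\rho)\le r+1+r^{-a}\sqrt T$. Hence $\Gamma_T(\rho)=O(T^{1/(2a+2)})$.
\item \emph{Leakage.} Let $A_t=a_ta_t^*$, where the unit vectors $a_t$ are within distance $\eta$ of an $\ell$-dimensional subspace. The losses are unbounded, and $\Gamma_T(\rho)\le\ell^2+2\eta(\sum_t\tr(A_t\rho)^{-2})^{1/2}$.
\end{itemize}
In the first two examples the gradients can span a space of dimension of order $\min\{T,d^2\}$, and the bounds of~\cite{Aaronson,Tseng} give $\tilde O(\min\{\sqrt T,d^2\})$.

The soft rank is also a lower bound. A \emph{measurement} $M$ is a finite family of \emph{effects} $M(y)\ge0$ that sum to $I$. For a list of measurements, define
\[
\Sh(M_1,\dots,M_T):=\log\sum_{y_1,\dots,y_T}\max_{\rho\in\D}\prod_{t=1}^T\tr(M_t(y_t)\rho).
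\]
By Shtarkov's theorem~\cite{Shtarkov}, this is the exact minimax regret of a predictor that knows the list in advance, may announce arbitrary distributions over outcomes, and has unlimited computing power.

\begin{theorem}\label{thm_opt}
Let $M_1,\dots,M_T$ be any measurements, let $\Sh=\Sh(M_1,\dots,M_T)$, and let $A_t$ be any effect of $M_t$. Then $\Gamma(A_1,\dots,A_T)=O(1+\Sh)$. Consequently, for every $\delta\in(0,1]$ and every $\rho$, the algorithm of Theorem~\ref{thm_main} satisfies
\[
\regret_T(\rho)=O\left(\Bigl(\frac{1+\Sh}{\delta}+\#\{t:\tr(A_t\rho)<\delta\}\Bigr)\log^{7/2}(dT)\right).
\]
\end{theorem}

The count vanishes when every effect is at least $\delta I$, as happens for two-outcome measurements with readout error $\delta$.

\begin{corollary}\label{cor_family}
Let $\mathcal M$ be any family of measurements whose effects are all at least $\delta I$. Let $R_T(\mathcal M)$ be the minimax regret of LL-OLQS when Reality is restricted to these effects. Without knowing $\mathcal M$ or $\delta$, the algorithm has regret $O(\delta^{-1}(1+R_T(\mathcal M))\log^{7/2}(dT))$ in the restricted game.
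\end{corollary}

The closest earlier work on adaptivity treats Lipschitz losses. Hazan et al.~\cite{Hazan} and Barman, Gopalan, and Saha~\cite{Barman} studied low-rank and noisy low-rank loss vectors. Foster, Rakhlin, and Sridharan~\cite{Foster} bounded regret by the empirical Rademacher complexity. Bansal and Liu~\cite{Bansal} found the minimax regret for quantum effects of bounded rank or Frobenius norm. These results do not exploit the curvature of the logarithmic loss. To our knowledge, no earlier algorithm for LL-OLQS is nearly optimal for every family of noisy measurements.

The proof of Theorem~\ref{thm_main} faces two obstacles. First, the log-determinant regularizer of VB-FTRL costs order $d\log T$, so we must give it up, and with it the self-concordance that controls unbounded gradients. We use matrix multiplicative weights with a second-order correction, as in Steinhardt and Liang~\cite{Steinhardt}. We then apply the volumetric idea of~\cite{Vaidya,Jezequel,Tseng} to \emph{dual} variables, one per round. The resulting potential need not be convex, but a nearly stationary point suffices. Splitting the determinant into several groups makes its gain exceed its second-order cost.

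Second, the correction measures variance in a state that changes over time, whereas a determinant argument needs a monotone inner product. We choose residuals with the exponential potential of online load balancing~\cite{Aspnes}. A dyadic argument in the style of Rademacher and Menshov shows that the resulting Gibbs states are all dominated by one matrix of polylogarithmic trace. We also borrow from~\cite{Luo,Zimmert} the idea of restarting once the regret has become negative.

We close with the limits of these results. They improve neither the worst-case order of the regret nor the running time, and we have not optimized the exponent $7/2$. The count in Theorem~\ref{thm_opt}, however, cannot be dropped. Appendix~\ref{app_rare} gives measurements with $\Sh=O(\sqrt d\log d)$ on which order $d$ unlikely outcomes occur and every online predictor has regret $\Omega(d)$.

\subsection{Notation}

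We assume $d,T\ge2$. Inequalities between Hermitian matrices refer to the positive semidefinite order. The symbol $\|\cdot\|$ is the operator norm of a matrix or the Euclidean norm of a vector. For Hermitian $X,X'$ and $S\ge0$, put
\[
\lse X:=\log\tr e^X,\qquad \gibbs(X):=\frac{e^X}{\tr e^X},\qquad \langle X,X'\rangle_S:=\operatorname{Re}\tr(SXX'),
\]
and $\|X\|_S^2:=\tr(SX^2)$. The function $\lse$ is convex and nondecreasing, and its gradient is $\gibbs$. We use the Golden--Thompson inequality $\tr e^{X+X'}\le\tr(e^Xe^{X'})$ and the scalar bound
\begin{equation}\label{eq_log}
\log(1+x)\ge x-x^2\qquad(x\ge-1/2).
\end{equation}
Finally,
\[
\psi(y):=y-1-\log y,\quad N:=d(T+1),\quad L:=\log(4N),\quad h:=\lfloor\log_2T\rfloor+2.
\]

\section{Gibbs Envelopes and Split Volumetric Potentials}

\subsection{An Envelope for Gibbs States}

For an integer $t\ge1$, let $t^-$ be obtained from $t$ by clearing its lowest nonzero binary digit. Given states $\sigma_0,\sigma_1,\dots$, define their \emph{envelope}
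\begin{equation}\label{eq_env}
S_t:=h\Bigl(\sigma_0+\sum_{s=1}^t\Delta_s^2\Bigr),\qquad \Delta_s:=\sigma_s^{1/2}-\sigma_{s^-}^{1/2}.
\end{equation}
It is nondecreasing in $t$ and can be computed online.

\begin{lemma}\label{lem_env}
Let $X_0\le X_1\le\dots\le X_t$ with $t\le T$, and let $\sigma_s=\gibbs(X_s)$. Then $\sigma_t\le S_t$ and
\[
\tr S_t\le h+h(h-1)(\lse X_t-\lse X_0).
\]
\end{lemma}

\begin{proof}
Clearing the digits of $t$ one at a time writes $\sigma_t^{1/2}$ as $\sigma_0^{1/2}$ plus at most $h-1$ distinct matrices $\Delta_s$ with $s\le t$. The square of a sum of at most $h$ Hermitian matrices is at most $h$ times the sum of their squares. Hence $\sigma_t\le S_t$.

For $X\le X'$, we have $\tr(e^{X/2}e^{X'/2})\ge\tr e^{(X+X')/2}\ge\tr e^X$. With $D_s:=\lse X_s-\lse X_{s^-}$, this gives
\[
\tr\Delta_s^2=2-2\tr\bigl(\sigma_s^{1/2}\sigma_{s^-}^{1/2}\bigr)\le2-2e^{-D_s/2}\le D_s.
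\]
The length $s-s^-$ takes at most $h-1$ values. Intervals $(s^-,s]$ of equal length are disjoint, so their $D_s$ sum to at most $\lse X_t-\lse X_0$.
\end{proof}

\subsection{The Split Volumetric Potential}

Fix $m>0$ and an integer $k\ge1$.

\begin{definition}
Given Hermitian $F_1,\dots,F_t$, a matrix $S>0$, and a partition of $\{1,\dots,t\}$ into possibly empty groups $\mathcal I_1,\dots,\mathcal I_k$, define
\[
\Vol_S(F_1,\dots,F_t):=\sum_{j=1}^k\log\det\Bigl(I+\frac1m\bigl[\langle F_s,F_{s'}\rangle_S\bigr]_{s,s'\in\mathcal I_j}\Bigr).
\]
\end{definition}

\begin{lemma}\label{lem_vol}
The following hold for every partition.
\begin{enumerate}
\item[(i)] $\Vol_S$ is nondecreasing in $S$.
\item[(ii)] The map $x\mapsto\Vol_S(e^{x_1}F_1,\dots,e^{x_t}F_t)$ is convex, and its partial derivatives lie in $[0,2]$.
\item[(iii)] If $F_1,\dots,F_t$ have an $(r,\nu)$-decomposition and norms at most $b$, then
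\[
\Vol_S(F_1,\dots,F_t)\le kr\log\Bigl(1+\frac{tb^2\tr S}{m}\Bigr)+\frac{\nu^2\tr S}{m}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The Gram matrices are nondecreasing in $S$, which gives (i). Expanding in principal minors, each summand in (ii) has the form $\log\sum_{\mathcal J\subseteq\mathcal I_j}c_{\mathcal J}\exp(2\sum_{s\in\mathcal J}x_s)$ with $c_{\mathcal J}\ge0$. Each index belongs to one group only, so (ii) follows.

For (iii), project the $F_s$ onto the subspace of the decomposition, orthogonally for $\langle\cdot,\cdot\rangle_S$. The Gram matrix of group $j$, divided by $m$, becomes a sum $K_j+K_j'$ of the positive semidefinite contributions of the projections and of their complements. The matrix $K_j$ has rank at most $r$ and trace at most $tb^2\tr S/m$. Also,
\[
\sum_j\tr K_j'\le\frac1m\sum_s\|E_s\|_S^2\le\frac{\nu^2\tr S}{m}.
\]
Now use $\log\det(I+K_j+K_j')\le\log\det(I+K_j)+\tr K_j'$.
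\end{proof}

The next lemma explains the splitting. It gains a factor $k$, while the derivative bound in (ii) does not grow with $k$.

\begin{lemma}\label{lem_insert}
Let $F_1,\dots,F_{t-1}$ be partitioned into $k$ groups. Adding $F_t$ to the best group increases $\Vol_S$ by at least $\log(1+\tau)$, where
\[
\tau:=\min_{w\in\R^{t-1}}\Bigl\{k\|w\|^2+\frac1m\Bigl\|F_t+\sum_{s<t}w_sF_s\Bigr\|_S^2\Bigr\}.
\]
\end{lemma}

\begin{proof}
The $j$-th determinant is the Gram determinant of the vectors $(e_s,F_s/\sqrt m)$, $s\in\mathcal I_j$, where the $e_s$ are orthonormal. Adding a vector multiplies it by the squared distance to their span. This factor is $1+\tau_j$, where $\tau_j$ is the minimum of $\|w\|^2+\|F_t+\sum_sw_sF_s\|_S^2/m$ over $w$ supported on $\mathcal I_j$.

Let $w^{(j)}$ attain $\tau_j$ and put $w=k^{-1}\sum_jw^{(j)}$. The supports are disjoint, so $k\|w\|^2=k^{-1}\sum_j\|w^{(j)}\|^2$. Convexity of the squared norm then gives $\tau\le k^{-1}\sum_j\tau_j\le\max_j\tau_j$.
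\end{proof}

\section{Proof of Theorem~\ref{thm_main}}

\subsection{Algorithm}\label{sec_alg}

We first describe a \emph{base learner} with a budget $m\ge1$, for inputs satisfying
\begin{equation}\label{eq_input}
I/N\le A_t\le I.
\end{equation}
Its parameters are $k=36$, $\lambda=4m$, $\mu=48L$, and $\varepsilon=1/(4T)$. It works in epochs and forgets everything at the end of each. We number the rounds of an epoch from one.

After $t$ rounds it holds a vector $u\in(0,\infty)^t$, the numbers $q_s=\tr(A_s\rho_s)$, a matrix $Y_t\ge0$ with $Y_0=0$, and a partition of $\{1,\dots,t\}$ into $k$ groups. Let $\sigma_t:=\gibbs(LY_t/m^2)$, and let $S_t$ be the envelope \eqref{eq_env}. Define
\begin{align*}
\Lambda(Y)&:=\frac mL\lse\Bigl(\frac{LY}{m^2}\Bigr),\qquad V_t(u):=\Vol_{S_t}(u_1A_1,\dots,u_tA_t),\\
\Psi_t(u)&:=\lambda\lse\Bigl(\frac1\lambda\sum_{s\le t}u_sA_s-\frac{Y_t}{\lambda^2}\Bigr)-\sum_{s\le t}\bigl(1+\log(u_sq_s)\bigr)-\mu V_t(u).
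\end{align*}
Round $t$ has five steps.
\begin{enumerate}
\item Play $\rho_t=\gibbs(\lambda^{-1}\sum_{s<t}u_sA_s-\lambda^{-2}Y_{t-1})$ and observe $A_t$.
\item For $z\in\R^{t-1}\times(0,\infty)$, put $R(z):=z_tA_t/q_t+\sum_{s<t}z_su_sA_s$ and
\[
J(z):=\psi(z_t)+k\sum_{s<t}z_s^2+\Lambda\bigl(Y_{t-1}+R(z)^2\bigr).
\]
Find $z$ with $\|\nabla J(z)\|\le\varepsilon$. Set
\[
R_t:=R(z),\qquad Y_t:=Y_{t-1}+R_t^2,\qquad v_t:=k\sum_{s<t}z_s^2+\frac1m\|R_t\|_{\sigma_t}^2.
\]
\item Put $u_s':=(1+z_s)u_s$ for $s<t$ and $u_t':=z_t/q_t$. Add $t$ to the group that makes $V_t(u')$ largest.
\item Replace $u$ by a vector with $\Psi_t(u)\le\Psi_t(u')$ at which the gradient of $\Psi_t$ with respect to $(\log u_s)_{s\le t}$ has norm at most $\varepsilon$.
\item If $v_1+\dots+v_t\ge m$, end the epoch.
\end{enumerate}
Lemma~\ref{lem_step} below shows that $u'$ is positive. Appendix~\ref{app_impl} carries out Steps 2 and 4 by gradient descent.

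The full algorithm runs one base learner for each $m\in\{1,2,4,\dots,2^{\lceil\log_2T\rceil}\}$. With $\alpha=1/(T+1)$, it feeds them the matrices
\[
\tilde A_t:=(1-\alpha)\frac{A_t}{\tr A_t}+\alpha\frac Id,
\]
which satisfy \eqref{eq_input}, and it replaces each output $\rho_t$ by $(1-\alpha)\rho_t+\alpha I/d$. It also runs VB-FTRL~\cite{Tseng} on the $A_t$. VB-FTRL gets prior weight $1/2$, and the base learners share the rest equally. The algorithm plays the average of the proposed states $\rho_t^{(i)}$, with weights proportional to the prior weight times $\prod_{s<t}\tr(A_s\rho_s^{(i)})$.

\subsection{Regret Analysis}

\begin{theorem}\label{thm_base}
There is an absolute constant $C_0\ge1$ with the following property. Suppose that \eqref{eq_input} holds and that the matrices $A_t/\tr(A_t\rho)$ have an $(r,\nu)$-decomposition. If $m\ge C_0(rL+\nu L^{5/2})$, then the base learner has regret at most $18mL$ against $\rho$.
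\end{theorem}

We first deduce Theorem~\ref{thm_main}. The likelihood of the full algorithm is the prior average of the likelihoods of its components. Its loss therefore exceeds that of VB-FTRL by at most $\log2$, which gives the first bound by~\cite{Tseng}. It exceeds the loss of any other component by at most $O(L)$.

For the second bound, observe that
\[
\frac{\tr\bigl(A_t((1-\alpha)\rho_t+\alpha I/d)\bigr)}{\tr A_t}=\tr(\tilde A_t\rho_t),\qquad
\frac{\tr(A_t\rho)}{\tr A_t}\le\frac{\tr(\tilde A_t\rho)}{1-\alpha}.
\]
So passing to the $\tilde A_t$ costs at most $T\log(1+1/T)\le1$ in regret. Moreover, $\tilde A_t/\tr(\tilde A_t\rho)$ is a convex combination of $A_t/\tr(A_t\rho)$ and $I$. An $(r,\nu)$-decomposition of the original gradients thus yields an $(r+1,\nu)$-decomposition of the new ones.

Put $m_*=C_0((r+1)L+\nu L^{5/2})$. If $m_*\le T$, some base learner has $m\in[m_*,2m_*]$, and Theorem~\ref{thm_base} applies to it. Otherwise, \eqref{eq_input} shows that every base learner has regret at most $T\log N\le m_*L$. In both cases,
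\[
\regret_T(\rho)=O\bigl((r+1)L^2+\nu L^{7/2}\bigr),
\]
which proves the regret bound of Theorem~\ref{thm_main}. If $T$ is unknown, restart the mixture of base learners on blocks of lengths $d,d^2,d^4,\dots$. The bounds for the blocks have a geometric sum, so the order is unchanged.

We turn to Theorem~\ref{thm_base}. Fix an epoch, and let $n$ be its length. The next two lemmas hold for every $m\ge1$. In round $t$, write $\theta:=z_t$, and define the quadratic form
\[
Q(w):=k\sum_{s<t}w_s^2+\frac1m\|R(w)\|_{\sigma_t}^2\qquad(w\in\R^t),
\]
in which $\sigma_t$ is held fixed. Thus $v_t=Q(z)$.

\begin{lemma}\label{lem_step}
We have $v_t\le1$, and hence $\sum_{s<t}z_s^2\le1/36$. Moreover, $\psi(\theta)\le L(2v_t+3\varepsilon)$, and $Q(w)\ge v_t-\varepsilon$ whenever $w_t=\theta$.
\end{lemma}

\begin{proof}
Since $\nabla\Lambda(Y_t)=\sigma_t/m$, the chain rule gives
\[
\nabla J(z)=(1-1/\theta)e_t+\nabla Q(z).
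\]
Taking the inner product with $z$ yields $|\theta-1+2v_t|\le\varepsilon\|z\|$. We have $\|z\|\le\theta+\sqrt{v_t}\le\theta+v_t+1/4$ and $\varepsilon\le1/4$, so $\theta+2v_t\le2$. It follows that $v_t\le1$, $\theta\le2$, and $|\theta-1|\le2v_t+3\varepsilon$.

The last coordinate of the gradient, with $\|A_t/q_t\|\le N$, gives
\[
\frac1\theta\le1+\varepsilon+\frac{2N}{m}\|R_t\|_{\sigma_t}\le2+2N\le e^L.
\]
On $[e^{-L},2]$ we have $\psi(y)\le L|y-1|$, because $\psi$ is convex and the inequality holds at $e^{-L}$, $1$, and $2$. This proves the bound on $\psi(\theta)$.

Finally, if $w_t=\theta$, then $Q(w)\ge v_t-\varepsilon\|w-z\|+k\|w-z\|^2\ge v_t-\varepsilon$.
\end{proof}

\begin{lemma}\label{lem_load}
For all $t\le n$, we have $\|Y_t\|\le3m^2$, $\|R_t\|\le\lambda/2$, $\sigma_t\le S_t$, and $\tr S_t\le5L^3$.
\end{lemma}

\begin{proof}
By convexity, $\Lambda(Y_t)-\Lambda(Y_{t-1})\le\|R_t\|_{\sigma_t}^2/m\le v_t$. Step 5 and Lemma~\ref{lem_step} give $\sum_{s\le t}v_s\le m+1\le2m$. Since $\Lambda(0)\le m$, we obtain $\|Y_t\|/m\le\Lambda(Y_t)\le3m$. The bound on $R_t$ follows from $R_t^2\le Y_t$.

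The same estimate shows that $\lse(LY_t/m^2)-\lse0\le2L$. Lemma~\ref{lem_env} gives $\sigma_t\le S_t$ and $\tr S_t\le2h^2L\le5L^3$, where we used $h\le L/\log2$.
\end{proof}

We decompose the regret of the epoch following the pattern of~\cite{Jezequel,Tseng}. Let $u^{t}$ be the vector produced by Step 4 of round $t$, and put $p_s:=\tr(A_s\rho)$. With $u'$ the vector of Step 3 in round $t$, define
\begin{align*}
\bias&:=\sum_{s=1}^n\log\frac{p_s}{q_s}-\Psi_n(u^n)+\Psi_0,\qquad \Psi_0=\lambda\log d\le4mL,\\
\gain_t&:=\mu\bigl(V_{t-1}(u'_1,\dots,u'_{t-1})-V_t(u')\bigr),\\
\miss_t&:=\Psi_t(u')-\Psi_{t-1}(u^{t-1})-\gain_t.
\end{align*}
Step 4 does not increase $\Psi_t$. Hence the regret of the epoch is at most $\bias+\sum_t(\gain_t+\miss_t)$. The next three subsections prove
\begin{equation}\label{eq_three}
\bias\le11mL,\qquad \gain_t\le-24L(v_t-\varepsilon),\qquad \miss_t\le5Lv_t+4L\varepsilon.
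\end{equation}
Only the first of these uses the assumption on $m$. Since $28L\varepsilon T=7L$, the regret of the epoch is at most
\[
18mL-19L\sum_{t=1}^nv_t.
\]
This is negative for every epoch ended by Step 5, and at most $18mL$ for the remaining epoch, if there is one. Theorem~\ref{thm_base} follows.

\subsubsection{Bounding $\bias$}

Write $u=u^n$. We have the identity
\[
\log\frac{p_s}{q_s}=u_sp_s-1-\log(u_sq_s)-\psi(u_sp_s).
\]
Since $\lse X\ge\tr(\rho X)$, it implies
\[
\bias\le\Psi_0+\frac{\tr(\rho Y_n)}{\lambda}+\mu V_n(u)-\sum_s\psi(u_sp_s).
\]
The first two terms total at most $5mL$, by Lemma~\ref{lem_load}.

Let $\bar u_s:=4\mu/p_s$. Lemma~\ref{lem_vol}(ii) gives
\[
\mu V_n(u)\le\mu V_n(\bar u)+2\mu\sum_{s:\,u_sp_s>4\mu}\log\frac{u_sp_s}{4\mu}.
\]
For $y>4\mu$ we have $2\mu\log(y/(4\mu))\le y/2\le\psi(y)$, and $\psi\ge0$ everywhere. Therefore $\bias\le5mL+\mu V_n(\bar u)$.

The matrices $\bar u_sA_s$ have norms at most $4\mu N$. Restricting the given decomposition to the epoch shows that they have an $(r,4\mu\nu)$-decomposition. By Lemmas~\ref{lem_vol}(iii) and~\ref{lem_load},
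\[
V_n(\bar u)=O\bigl(rL+\nu^2L^5/m\bigr).
\]
This is at most $m/8$ when $C_0$ is large enough. Hence $\bias\le11mL$.

\subsubsection{Bounding $\gain_t$}

Replacing $S_{t-1}$ by $S_t$ does not decrease the volumetric potential, by Lemma~\ref{lem_vol}(i). Now apply Lemma~\ref{lem_insert} with $S=S_t$ and $F_s=u_s'A_s$. Given $w\in\R^{t-1}$, put $\tilde w_s:=(1+z_s)w_s$ for $s<t$ and $\tilde w_t:=\theta$. Then $F_t+\sum_{s<t}w_sF_s=R(\tilde w)$. Using $|1+z_s|\le7/6$, $S_t\ge\sigma_t$, and Lemma~\ref{lem_step}, we get
\[
k\|w\|^2+\frac1m\|R(\tilde w)\|_{S_t}^2\ge\frac{36}{49}Q(\tilde w)\ge\frac{36}{49}(v_t-\varepsilon).
\]
Thus $\tau\ge(36/49)\max\{v_t-\varepsilon,0\}$. Since $\log(1+y)\ge y\log2$ on $[0,1]$ and $(36/49)\log2>1/2$, we conclude that
\[
\gain_t\le-\frac\mu2(v_t-\varepsilon)=-24L(v_t-\varepsilon).
\]

\subsubsection{Bounding $\miss_t$}

Write $u=u^{t-1}$, let $H$ be the argument of $\gibbs$ in Step 1, and put $X=R_t/\lambda$. The argument of $\lse$ in $\Psi_t(u')$ is $H+X-X^2$. As $\|X\|\le1/2$, inequality \eqref{eq_log} gives $e^{X-X^2}\le I+X$. By the Golden--Thompson inequality,
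\begin{align*}
\lambda\bigl(\lse(H+X-X^2)-\lse H\bigr)&\le\lambda\log\bigl(1+\tr(\rho_tX)\bigr)\\
&\le\tr(\rho_tR_t)=\theta+\sum_{s<t}z_su_s\tr(A_s\rho_t).
\end{align*}
Let $a_s\in[0,2]$ be the derivative of $V_{t-1}$ with respect to $\log u_s$ at $u$. By Lemma~\ref{lem_vol}(ii),
\[
V_{t-1}(u_1',\dots,u_{t-1}')\ge V_{t-1}(u)+\sum_{s<t}a_s\log(1+z_s).
\]
Combining these bounds and applying \eqref{eq_log} again,
\begin{align*}
\miss_t&\le\psi(\theta)+\sum_{s<t}\bigl(z_su_s\tr(A_s\rho_t)-(1+\mu a_s)\log(1+z_s)\bigr)\\
&\le\psi(\theta)+\sum_{s<t}z_s\bigl[u_s\tr(A_s\rho_t)-1-\mu a_s\bigr]+(1+2\mu)\sum_{s<t}z_s^2.
\end{align*}
The bracket is the derivative of $\Psi_{t-1}$ with respect to $\log u_s$. By Step 4 of the previous round, the middle sum is at most $\varepsilon/6$. The last term is at most $(1+96L)v_t/36\le3Lv_t$. Lemma~\ref{lem_step} now gives $\miss_t\le5Lv_t+4L\varepsilon$, which completes the proof of \eqref{eq_three}.

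\section{Proof of Theorem~\ref{thm_opt}}

Put $\beta:=\Sh+2$ and $a:=\sqrt{2\beta}$. Consider the compact convex set
\[
\mathcal Q:=\{(\tr(A_t\rho))_{t\le T}:\rho\in\D\}\subseteq[0,1]^T,
\]
and let $\xi$ be uniform on $\{-1,1\}^T$. We bound a local width of $\mathcal Q-\mathcal Q$, and then turn that bound into a decomposition. The use of covering numbers and local widths follows Mourtada's analysis of the Gaussian model~\cite{Mourtada}.

\subsection{From the Shtarkov Sum to a Local Width}

\begin{lemma}\label{lem_width}
$\E\max\{\langle\xi,q-q'\rangle:q,q'\in\mathcal Q,\ \|q-q'\|\le a\}\le13\beta$.
\end{lemma}

\begin{proof}
Passing the outcomes through a random map that does not depend on the state cannot increase a Shtarkov sum, because a maximum of sums is at most the sum of the maxima. Record only the bit $y_t$ that tells whether the outcome with effect $A_t$ occurred. With $P_q$ the product Bernoulli law of mean $q$, we get $\sum_y\max_{q\in\mathcal Q}P_q(y)\le e^{\beta-2}$.

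We first cover $\mathcal Q$. The affinity of two Bernoulli laws is at most $(1-(q_t-q_t')^2)^{1/2}$, so
\[
\sum_y\min\{P_q(y),P_{q'}(y)\}\le\sum_y\sqrt{P_q(y)P_{q'}(y)}\le e^{-\|q-q'\|^2/2}.
\]
The maximum of nonnegative numbers is at least their sum minus the sum of their pairwise minima. If $\mathcal Q$ had $n=\lfloor e^\beta\rfloor$ points at pairwise distances at least $a$, the Shtarkov sum would be at least $n-n^2e^{-\beta}/2\ge e^\beta/4>e^{\beta-2}$. This is impossible. Hence some set $\mathcal C\subseteq\mathcal Q$ of at most $e^\beta$ points is within distance $a$ of every point of $\mathcal Q$.

Fix $c\in\mathcal C$. Map each $y_t$, independently, to a random sign of mean $y_t-c_t$. Under $P_q$ this sign has mean $q_t-c_t$. Therefore
\[
\E\max_{q\in\mathcal Q}\prod_t\bigl(1+\xi_t(q_t-c_t)\bigr)\le e^\beta.
\]
Restrict the maximum to the midpoints $(q+c)/2$, apply \eqref{eq_log}, and sum over $c$. This shows that $\E e^{\Phi(\xi)}\le e^{2\beta}$, where
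\[
\Phi(\xi):=\max_{c\in\mathcal C,\,q\in\mathcal Q}\Bigl\{\frac12\langle\xi,q-c\rangle-\frac14\|q-c\|^2\Bigr\}.
\]
By Jensen's inequality, $\E\Phi(\xi)\le2\beta$. If $\|q-q'\|\le a$, choose $c$ within $a$ of $q'$, and hence within $2a$ of $q$. Then
\[
\langle\xi,q-q'\rangle\le2\Phi(\xi)+2\Phi(-\xi)+5a^2/2.
\]
The right-hand side has expectation at most $13\beta$.
\end{proof}

\subsection{From the Local Width to a Decomposition}

For $\sigma\in\D$, put $\bar A_t:=A_t-\tr(\sigma A_t)I$ and $K_\sigma:=[\langle\bar A_s,\bar A_t\rangle_\sigma]_{s,t\le T}$.

\begin{lemma}\label{lem_trace}
For every $\sigma\in\D$, the matrix $W_\sigma:=K_\sigma(K_\sigma+a^2I)^{-1}$ has trace at most $256\beta$.
\end{lemma}

\begin{proof}
Drop the subscripts. Suppose that $w^\top Kw\le1$, and put $X=\sum_tw_t\bar A_t$ and $\Delta=(\sigma X+X\sigma)/2$. The matrix $\Delta$ is Hermitian and traceless. By the Cauchy--Schwarz inequality, its trace norm is at most $\|X\|_\sigma\le1$. It is therefore a difference of two states. Since $\tr(A_t\Delta)=(Kw)_t$, we have $Kw\in\mathcal Q-\mathcal Q$.

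Let $D:=\xi^\top W\xi$. When $D>0$, take $w=aD^{-1/2}(K+a^2I)^{-1}\xi$. Then
\[
w^\top Kw\le1,\qquad\|Kw\|\le a,\qquad\langle\xi,Kw\rangle=a\sqrt D.
\]
Lemma~\ref{lem_width} gives $a\,\E\sqrt D\le13\beta$. On the other hand, $\E D=\tr W$ and $\E D^2\le3(\tr W)^2$. H\"older's inequality $\E D\le(\E\sqrt D)^{2/3}(\E D^2)^{1/3}$ then gives $\E\sqrt D\ge\sqrt{\tr W/3}$. Hence $\tr W\le3\cdot169\beta/2\le256\beta$.
\end{proof}

For $Z\in\R^{T\times T}$ and $c\in\R^T$, let $U_t:=A_t-\sum_sZ_{ts}A_s-c_tI$, and consider
\[
\tr(ZZ^\top)+a^{-2}\tr\Bigl(\sigma\sum_tU_t^2\Bigr).
\]
Minimizing over $c$ turns the second term into $a^{-2}\tr((I-Z)K_\sigma(I-Z)^\top)$. The minimum over $Z$ is then $\tr W_\sigma$, attained at $Z=W_\sigma$. The expression is continuous, convex in $(Z,c)$, and linear in $\sigma$, which ranges over a compact convex set. By Sion's minimax theorem and Lemma~\ref{lem_trace}, a single pair $(Z,c)$ satisfies
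\[
\tr(ZZ^\top)+a^{-2}\Bigl\|\sum_tU_t^2\Bigr\|\le300\beta.
\]
Separate the singular values of $Z$ that exceed $1/2$. This gives $Z=Z_0+Z_1$, where $Z_0$ has rank at most $1200\beta$ and $\|Z_1\|\le1/2$. Regard $A=(A_t)$, $U=(U_t)$, and $cI=(c_tI)$ as column vectors with matrix entries. Then
\[
A=(I-Z_1)^{-1}(Z_0A+cI)+(I-Z_1)^{-1}U.
\]
The entries of the first term span a space of dimension at most $1200\beta+1$. Since $\|(I-Z_1)^{-1}\|\le2$, the entries $E_t$ of the second term satisfy
\[
\sum_t\|E_tx\|^2\le4\sum_t\|U_tx\|^2\le2400\beta^2\|x\|^2\qquad(x\in\mathbb C^d).
\]
This proves $\Gamma(A_1,\dots,A_T)=O(\beta)$.

To decompose the gradients at $\rho$, divide $B_t$ and $E_t$ by $\tr(A_t\rho)$ when this number is at least $\delta$. In every other round, add $A_t$ to the subspace and take a zero residual. Hence
\[
\Gamma_T(\rho)\le O(\beta/\delta)+\#\{t:\tr(A_t\rho)<\delta\},
\]
and Theorem~\ref{thm_main} completes the proof of Theorem~\ref{thm_opt}.

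For Corollary~\ref{cor_family}, fix a list of measurements from $\mathcal M$. Any strategy of Physicist induces a probability distribution on its outcome sequences, so its worst-case regret is at least $\Sh$. Thus $\Sh\le R_T(\mathcal M)$ for every such list, and Theorem~\ref{thm_opt} applies with count zero.

\appendix

\section{The Cost of Unlikely Outcomes}\label{app_rare}

\begin{proposition}
Let $d=n^2$ with $n\ge2$. There are $T\le d^{14}$, a random state $\rho$, and a random list of $T$ two-outcome measurements with the following properties, when the outcomes are drawn from $\rho$.
\begin{enumerate}
\item[(i)] Every online predictor has expected regret $\Omega(d)$ against $\rho$, even if it sees $M_t$ before round $t$ and may announce any distribution.
\item[(ii)] The expected number of rounds with $\tr(A_t\rho)<1/2$ is at most $d/2$.
\item[(iii)] Every realization of the list has $\Sh=O(\sqrt d\log d)$.
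\end{enumerate}
\end{proposition}

\begin{proof}
Split $\mathbb C^d$ into $n$ blocks with orthonormal bases $(e_{j,i})_{i\le n}$. Let $b_{j,1}=1$, and let the other $b_{j,i}$ be independent uniform signs. Put
\[
\varphi_j:=n^{-1/2}\sum_ib_{j,i}e_{j,i},\qquad\rho:=\frac1n\sum_j\varphi_j\varphi_j^*,\qquad F:=d^{12}.
\]
Let $P_{j,i}$ project onto the line of $e_{j,1}+e_{j,i}$. Let $\Pi_j$ project onto the orthogonal complement of $\varphi_1,\dots,\varphi_{j-1}$ within the first $j-1$ blocks. The list has one batch for each pair $(j,i)$ with $i\ge2$, in lexicographic order. The batch repeats $dF$ times the measurement whose ``click'' effect is $(\Pi_j+P_{j,i}/F)/2$. This effect is at most $I/2$.

Under $\rho$, the click probability is $1/(dF)$ if $b_{j,i}=1$, and zero otherwise. This gives (ii). When $b_{j,i}=1$, the batch contains a click with probability at least $1-1/e$. So the mutual information between $b_{j,i}$ and the outcomes of its batch is at least a positive constant. The sign is independent of all earlier data and of the current measurement. The expected regret in the batch is an average relative entropy, which is at least this mutual information. Summing over the $n(n-1)$ batches gives (i).

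For (iii), fix the signs. Given a state $\sigma$, put $\kappa_j=\tr(\sigma\Pi_j)$ and $w_j=\varphi_j^*\sigma\varphi_j$. The $\kappa_j$ are nondecreasing and $\kappa_1=0$. Let $j_*$ be the last index with $\kappa_{j_*}\le F^{-1/2}$. Partition $\D$ according to $j_*$ and to the values of all $\kappa_j$ and $w_j$, rounded down to multiples of $F^{-2}$. There are at most $n(F^2+1)^{2n}$ cells. Within one cell, consider the click probability $x$ of batch $(j,i)$.
\begin{itemize}
\item If $j<j_*$, the part of block $j$ orthogonal to $\varphi_j$ has mass at most $\kappa_{j+1}\le F^{-1/2}$. So $|\tr(\sigma P_{j,i})-w_j\varphi_j^*P_{j,i}\varphi_j|\le3F^{-1/4}$. Thus $x$ varies by $O(F^{-5/4})$, and $\sqrt x$ by $O(F^{-5/8})$.
\item If $j>j_*$, then $x\ge F^{-1/2}/2$ and $x$ varies by $O(1/F)$. Thus $\sqrt x$ varies by $O(F^{-3/4})$.
\end{itemize}
For $dF$ Bernoulli trials with parameter in $[x_0,x_1]\subseteq[0,1/2]$, the Shtarkov sum is at most
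\[
1+\int_{x_0}^{x_1}\sum_y|\partial_xP_x(y)|\,\mathrm dx\le1+\int_{x_0}^{x_1}\sqrt{\frac{dF}{x(1-x)}}\,\mathrm dx\le1+\sqrt{8dF}\,(\sqrt{x_1}-\sqrt{x_0}).
\]
For $j\ne j_*$ this is $1+O(1/d)$. For $j=j_*$ the Shtarkov sum is at most $dF+1$, the number of possible click counts. Multiplying over the batches bounds the Shtarkov sum of a cell by $O((dF+1)^n)$. Summing over the cells proves (iii).
\end{proof}

\section{Implementation of the Algorithm in Section~\ref{sec_alg}}\label{app_impl}

We count operations on real numbers, with exponentials, logarithms, and Hermitian eigendecompositions as primitives. All functions and gradients in Section~\ref{sec_alg} can then be evaluated in polynomial time. It remains to bound the number of gradient steps in Steps 2 and 4. We use a standard fact that needs no convexity.

\begin{lemma}\label{lem_gd}
Let $P\ge1$ and $g(x_0)-\inf g\le P$. Suppose that $g$ is twice continuously differentiable, with $\|\nabla^2g\|\le P$, within distance $1/P$ of the set $\{g\le g(x_0)\}$. Starting at $x_0$, at most $2P^2/\varepsilon^2$ steps of length $\varepsilon/P$ along the negative gradient reach a point $x$ with $g(x)\le g(x_0)$ and $\|\nabla g(x)\|\le\varepsilon$.
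\end{lemma}

\begin{proof}
While $\|\nabla g\|>\varepsilon$, Taylor's formula shows that each step lowers $g$ by at least $\varepsilon^2/(2P)$.
\end{proof}

\begin{theorem}
A round of a base learner with $1\le m\le2T$ takes $\operatorname{poly}(d,T)$ operations.
\end{theorem}

\begin{proof}
We check by induction on the round that Lemma~\ref{lem_gd} applies with $P=\operatorname{poly}(d,T)$. We use that the first and second derivatives of $\lse$ in a direction $X$ are bounded by $\|X\|$ and $\|X\|^2$.

In Step 4, take $g(x)=\Psi_t(e^{x_1},\dots,e^{x_t})$ and start at $\log u'$. The bounds on $\gain_s$ and $\miss_s$ for $s\le t$ give $\Psi_t(u')\le\Psi_0+7L\le11mL$. For every positive $u$, condition \eqref{eq_input}, Lemma~\ref{lem_load}, and Hadamard's determinant inequality give
\begin{align*}
\Psi_t(u)&\ge-m+\sum_s\Bigl(\frac{u_s}N-1-\log u_s-\mu\log(1+5L^3u_s^2)\Bigr)\\
&\ge-m-O(TL^2)+\sum_s\frac{u_s}{2N}.
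\end{align*}
Hence the initial gap, and every $u_s$ on the sublevel set, are bounded by a fixed polynomial in $d$ and $T$. Near that set, the first term of $\Psi_t$ therefore has a polynomially bounded Hessian in $x$. The second term is affine in $x$. By the proof of Lemma~\ref{lem_vol}(ii), the Hessian of $V_t$ in $x$ is the covariance matrix of a random vector in $\{0,2\}^t$, so its norm is at most $T$.

In Step 2, start at $z=(0,\dots,0,1/N)$. There $\|R(z)\|\le1$, so $J(z)\le\Lambda(Y_{t-1})+L$. For every $z$,
\[
J(z)\ge\Lambda(Y_{t-1})+\psi(z_t)+k\sum_{s<t}z_s^2.
\]
Thus the initial gap is at most $L$, and on the sublevel set $z_t\ge e^{-L-1}$ and $\|z\|=O(L)$. The $u_s$ from the previous round are polynomially bounded, and $1/q_t\le N$. So the Hessian of $J$ is polynomially bounded within distance $e^{-L-2}$ of the sublevel set.
\end{proof}

\end{document}
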